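# The Least Bullwhip Effect under Supplier-Specific Linear Forecasts: Serial Chains versus Layered Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Yü, Cai and Gao (2022) studied layered networks of order-up-to suppliers with a common lead time $L$ and a $P$-period moving-average forecast. In their model, the worst-case bullwhip effect is multiplied by $\phi=1+2L/P$ in each layer, whatever the structure. We determine how far this can be reduced when each supplier chooses its own unbiased linear forecast over the same window, with negative weights and returns allowed. (i) In a serial chain of $n$ suppliers, the least worst-case amplification is $e^{\gamma n}$ up to a polynomial factor, with $\gamma>0$ in closed form. (ii) For $P\ge3$, there is a network with four suppliers per layer whose cumulative amplification is at most $18\phi$ at every depth. The amplification at each individual supplier is also bounded. No layered network has worst-case cumulative amplification below $\phi$. (iii) Growth is exponential in every layered network if $P\le2$, or if the forecast weights are uniformly bounded. The construction in (ii) therefore necessarily uses signed weights that are unbounded in the depth.

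## 1. Introduction

The bullwhip effect (BWE) is the growth of order fluctuations with distance from the market (Lee et al., 1997). Yü, Cai and Gao (2022), henceforth YCG, analyze it in layered networks of order-up-to suppliers. Their Proposition 1 shows that, with identical suppliers, the layer-wise BWE increases to the peak gain of one supplier over the demand frequencies. Over all frequencies this peak is $\phi=1+2L/P$. Their Proposition 3 shows that structure has no effect when the suppliers in a layer are identical and all markets follow the same stationary process.

Both results fix the forecast to be a simple moving average. We keep the replenishment policy, the lead time and the window, and free only the forecast weights. Can better weights stop the BWE from compounding? Does the answer depend on the structure?

We make three contributions. **First**, we find the exact optimal growth rate in a serial chain (Proposition 2). If all suppliers share one forecast, the simple moving average is optimal. Different forecasts in different layers do strictly better when $P\ge3$, but growth remains exponential. **Second**, for $P\ge3$ we construct a network of width four in which the BWE does not compound, either for layer totals or for individual suppliers (Proposition 3). Connecting the same suppliers by complete inter-layer links restores exponential growth. **Third**, we locate the boundary between the two behaviors. With unrestricted weights, the least end-to-end BWE is exponential in the depth exactly when the width is one or $P\le2$. With bounded weights it is always exponential (Propositions 4 and 5).

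Section 2 discusses earlier work. Section 3 contains the model, the results and their proofs. Section 4 evaluates the bounds, and Section 5 concludes.

## 2. Literature Review

One line of work fixes a forecast and computes its BWE. Chen et al. (2000) bound the BWE of moving averages in serial chains, obtaining multiplicative growth when demand information is not shared. Dejonckheere et al. (2003) introduced the transfer-function analysis used here. Ouyang and Daganzo (2006) and Ouyang and Li (2010) developed worst-case criteria for chains and networks with given linear policies. Long et al. (2026) prove exponential growth for a linear order-up-to benchmark. Our serial lower bound holds simultaneously for all unbiased linear forecasts with a given window, and its rate is attained.

A second line designs the ordering rule. Caldentey et al. (2026) and Talwai et al. (2026) study how a retailer's orders can convey demand information in a two-tier chain. In vehicle platoons, Khatir and Davison (2004) obtain bounded disturbance propagation with gains that grow along the string, and Middleton and Braslavsky (2010) give lower bounds for heterogeneous strings. In our problem, growing gains cannot rescue a chain, but they can rescue a network. We are not aware of an earlier determination of the serial rate or of this separation.

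We borrow three techniques. The serial analysis uses weighted potential theory (Saff and Totik, 1997) and is related to the constrained Chebyshev problem of Lachance et al. (1979). The network construction uses the fact that two coprime finite filters can be jointly inverted by finite filters (Miyoshi and Kaneda, 1988). It also uses the stable ordering of Chebyshev factors due to Lebedev and Finogenov (1971); see also Agarwal et al. (2021).

## 3. Methodology

### 3.1 Inventory Control Policy

A *layered network* has layers $1,\dots,n$. Market demand $d(t)$ is divided among layer 1 in fixed nonnegative shares. Each supplier in layer $l<n$ divides its order among layer $l+1$ in fixed nonnegative shares. Layer $n$ orders from an external source. The *width* is the size of the largest layer, so a serial chain has width one.

All suppliers have lead time $L\ge1$ and window $P\ge1$. Supplier $i$ receives demand $d_i$, has inventory position $x_i$ and places orders $y_i$ according to

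$$
x_i(t+1)=x_i(t)+y_i(t)-d_i(t),\qquad y_i(t)=-x_i(t)+L\sum_{j=1}^P\alpha_{ij}\,d_i(t-j).
$$

The real weights $\alpha_{ij}$ satisfy $\sum_j\alpha_{ij}=1$, so the forecast is unbiased. The choice $\alpha_{ij}=1/P$ gives the dynamics of YCG. As there, orders and inventory positions may be negative.

Let $w=z^{-1}$ be the lag operator, and put $\varepsilon=1-w$. Eliminating $x_i$ gives $y_i=wf_i\,d_i$, where

$$
f_i=1+L\varepsilon\sum_{j=1}^P\alpha_{ij}w^{j-1}.
$$

The polynomials that arise in this way are exactly the real polynomials with

$$
\deg f\le P,\qquad f\equiv1+L\varepsilon\pmod{\varepsilon^2}. \tag{1}
$$

We call them *admissible*. The simple moving average gives $f=1+(L/P)(1-w^P)$.

### 3.2 Metric for the Bullwhip Effect

Write the total order of layer $l$ as $w^lH_l(w)\,d$. The polynomial $H_l$ is a convex combination, over paths from the market, of products of $l$ admissible polynomials. Hence $\deg H_l\le lP$ and $H_l\equiv1+lL\varepsilon\pmod{\varepsilon^2}$.

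The *cumulative BWE* $\Psi_l$ is the standard deviation of this total order divided by that of $d$. It is the product of the first $l$ layer-wise BWEs of YCG. Its supremum over stationary demands is

$$
\|H_l\|=\max_{|w|=1}|H_l(w)|.
$$

For IID demand, $\Psi_l$ is the Euclidean norm of the coefficients of $H_l$, so

$$
\Psi_l\ge\|H_l\|/\sqrt{lP+1}.
$$

Every exponential lower bound below therefore holds at the same rate for IID demand. Throughout, $\phi=1+2L/P$.

**Proposition 1.** *Every layered network satisfies $\|H_n\|\ge\phi$. If all suppliers use the same forecast, then $\|H_n\|\ge\phi^n$, with equality for the simple moving average.*

*Proof.* Put $N=nP$ and write $H_n=1+nL\varepsilon A(w)$, where $\deg A<N$ and $A(1)=1$. Let $d$ alternate between $N$ values $+1$ and $N$ values $-1$, with uniformly random phase. In the last period of each run, $A(w)d$ equals the value of that run. The sum of $H_n(w)d$ over a run is therefore $\pm(N+2nL)$. Thus the output has mean zero and standard deviation at least $\phi$, while $d$ has variance one.

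With a common forecast, $H_n=f^n$, and the case $n=1$ gives $\|f\|\ge\phi$. The simple moving average has $\|f\|=\phi$. ∎

### 3.3 Frequency Domain Analysis of Serial Chains

Let $Q=P$ for odd $P$ and $Q=P/2$ for even $P$. Define

$$
\gamma=\sup_{t>0}\big[\operatorname{arsinh}(Q\phi t)-Q\operatorname{arsinh}t\big]. \tag{2}
$$

If $P\le2$, then $Q=1$ and $\gamma=\log\phi$. If $P\ge3$, differentiation shows that the supremum is attained at

$$
t_*=\frac1\phi\sqrt{\frac{\phi^2-1}{Q^2-1}}.
$$

In this case $0<\gamma<\log\phi$. Indeed, the bracket has positive slope at zero, and $\operatorname{arsinh}(Q\phi t)<\log\phi+Q\operatorname{arsinh}t$.

**Proposition 2.** *Every serial chain of $n$ suppliers satisfies $\|H_n\|\ge e^{\gamma n}$. For each $n$, some serial chain satisfies $\|H_n\|\le Cn^3e^{\gamma n}$, where $C$ depends only on $L$ and $P$.*

*Proof.* We use Lemmas 1 and 2, which follow this proof. Lemma 1 supplies a probability measure $\mu$ on $\mathbb R$, a function $h$ and a constant $c$, all depending on parameters $0\le b<a$.

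*Lower bound.* Put $\zeta=(1+w)/(1-w)$. The unit circle corresponds to $\zeta=iy$ with $y\in\mathbb R\cup\{\infty\}$, and $\varepsilon=2/(\zeta+1)$. By (1), an admissible polynomial has the form

$$
f=\frac{\prod_{j=1}^P(\zeta-r_j)}{(\zeta+1)^P},\qquad \sum_jr_j=-(P+2L).
$$

Averaging over $\zeta=iy$ gives

$$
\int\log|f|\,d\mu=\sum_jh(r_j)-Ph(1). \tag{3}
$$

Take $b=0$ and $a=1/t$. Lemma 1(i) and the subadditivity of $\operatorname{arsinh}$ on $[0,\infty)$ give

$$
\int\log|f|\,d\mu\ge\operatorname{arsinh}\big((P+2L)t\big)-P\operatorname{arsinh}t. \tag{4}
$$

This inequality holds even if $f$ has complex coefficients. For odd $P$, its right side is the bracket in (2).

For even $P$, choose instead $ab=1$ and $a-b=2/t$. The roots can be grouped into real pairs and conjugate pairs. By Lemma 1(ii) and subadditivity, (3) is at least

$$
\operatorname{arsinh}\big((P+2L)t/2\big)-\tfrac P2\operatorname{arsinh}t,
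$$

which is again the bracket in (2).

In both cases $\mu$ does not depend on $f$. Since $H_n=f_1\cdots f_n$, we have $\log\|H_n\|\ge\sum_l\int\log|f_l|\,d\mu$. Taking the supremum over $t$ proves the lower bound.

*Upper bound.* For $Q=1$, use the simple moving average. For $Q\ge2$, put $X=Q\phi$ and $a=1/t_*$. The first-order condition in (2) reads

$$
\frac{Q}{\sqrt{1+a^2}}=\frac{X}{\sqrt{X^2+a^2}}=:\theta.
$$

Let $\rho(y)=\sqrt{y^2-a^2}$ on $\mathbb C\setminus[-a,a]$, with $\rho(y)\sim y$ at infinity, and set

$$
K(y)=\frac{Qy-\theta\rho(y)}{1+y^2}-\frac{y-\theta\rho(y)}{X^2+y^2}.
$$

The singularities at $\pm i$ and $\pm iX$ are removable by the choice of $\theta$. Also $K(y)\sim(Q-1)/y$ at infinity. By Cauchy's formula, $K(y)=\int d\nu(t)/(y-t)$, where $\nu$ has mass $Q-1$ and the nonnegative density

$$
\frac\theta\pi\sqrt{a^2-t^2}\left(\frac1{1+t^2}-\frac1{X^2+t^2}\right),\qquad |t|\le a.
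$$

For real $y$, define the continuous even function

$$
U(y)=\int\log|y-t|\,d\nu(t)+\tfrac12\log(X^2+y^2)-\tfrac Q2\log(1+y^2).
$$

Using boundary values of $K$ on the segment, we obtain

$$
U'(y)=-\theta\,\operatorname{Re}\rho(y)\left(\frac1{1+y^2}-\frac1{X^2+y^2}\right).
$$

Thus $U$ is constant on $[-a,a]$ and decreases for $y>a$. Averaging $U$ against $\mu$ with $b=0$ shows that the constant is $h(X)-Qh(1)=\gamma$. Hence $U\le\gamma$ on $\mathbb R$.

Take the $n(Q-1)$ points $y_j$ given by Lemma 2 for $\nu$. In a new variable $u$, define

$$
\widetilde H(u)=\frac{(\zeta+X)^n\prod_j(\zeta-iy_j)}{(\zeta+1)^{nQ}},\qquad \zeta=\frac{1+u}{1-u}.
$$

Then $\|\widetilde H\|\le Cn^3e^{\gamma n}$. Moreover, $\widetilde H(u)=\ell(u)^nS(u)$, where

$$
\ell(u)=1+\tfrac12(X-1)(1-u).
$$

Here $S$ is a real polynomial with $S(1)=1$ and roots $(iy_j-1)/(iy_j+1)$ on the unit circle.

It remains to factor $\widetilde H(w^\delta)$ into admissible polynomials, where $\delta=P/Q\in\{1,2\}$. The polynomial $S(w^\delta)$ has $n(P-\delta)$ roots on the unit circle, and none is $\pm1$. For $\delta=2$ this follows from $S(1)=1$. For $\delta=1$ we also use that no $y_j$ is zero, because their number is even.

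Each conjugate pair of roots gives a factor

$$
\frac{w^2-2w\cos\vartheta+1}{2-2\cos\vartheta}\equiv1-\varepsilon\pmod{\varepsilon^2}.
$$

Give each supplier $(P-\delta)/2$ of these factors and one copy of $\ell(w^\delta)$. The product has degree $P$. Since $\ell(w^\delta)\equiv1+\frac12(P+2L-\delta)\varepsilon$, the product is congruent to $1+L\varepsilon$ and so is admissible. ∎

**Lemma 1.** *Let $0\le b<a$. Let $\mu$ be the symmetric probability measure under which $y^2$ has the arcsine law on $[b^2,a^2]$. Then $\int\log|iy-r|\,d\mu(y)=c+h(r)$ for all $r\in\mathbb C$, where $c=\frac12\log\frac{a^2-b^2}{4}$ and $h\ge0$ is given by*

$$
\cosh2h(r)=\frac{|r^2+a^2|+|r^2+b^2|}{a^2-b^2}.
$$

*(i) If $b=0$, then $h(r)\ge\operatorname{arsinh}(|\operatorname{Re}r|/a)$, with equality for real $r$ and for $r\in i[-a,a]$.*

*(ii) If $r_1,r_2$ are both real or are conjugate, then*

$$
h(r_1)+h(r_2)\ge\operatorname{arsinh}\frac{|r_1+r_2|}{a-b}.
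$$

*If $ab=1$, then $2h(1)=\operatorname{arsinh}\frac{2}{a-b}$.*

*Proof.* By symmetry, the integral equals $\frac12\int\log|y^2+r^2|\,d\mu$. The formula is then the classical logarithmic potential of the arcsine law, evaluated at $-r^2$.

Write $x=\operatorname{Re}r$. For (i), note that $|r^2+a^2|+|r|^2\ge a^2+2x^2$ and $\cosh2h=1+2\sinh^2h$. The equality cases follow by substitution.

For a conjugate pair in (ii), use $|r^2+a^2|=|(r-ia)(\bar r-ia)|$ and the same identity with $b$. These give

$$
\begin{aligned}
|r^2+a^2|+|r^2+b^2|&=\big|a^2-|r|^2+2iax\big|+\big||r|^2-b^2+2ibx\big|\\
&\ge(a+b)\sqrt{(a-b)^2+4x^2}.
\end{aligned}
$$

Hence $\sinh2h(r)\ge2|x|/(a-b)$.

For real $r$, we have $\cosh^2h=(r^2+a^2)/(a^2-b^2)$ and $\sinh^2h=(r^2+b^2)/(a^2-b^2)$. The Cauchy–Schwarz inequality gives

$$
\begin{aligned}
(a^2-b^2)\sinh\big(h(r_1)+h(r_2)\big)&=\sqrt{(r_1^2+b^2)(a^2+r_2^2)}+\sqrt{(r_1^2+a^2)(b^2+r_2^2)}\\
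&\ge(a+b)(|r_1|+|r_2|).
\end{aligned}
$$

Equality holds when $r_1=r_2=1$ and $ab=1$. ∎

**Lemma 2.** *Let $\nu$ be a measure on $[-a,a]$ with integer mass $q\ge1$ and an even, bounded density that is positive on $(-a,a)$. For each $n$ there is a set of $nq$ points $y_j\in[-a,a]$, symmetric about zero, such that*

$$
\prod_j|y-y_j|\le C_\nu n^3\exp\Big(n\int\log|y-t|\,d\nu(t)\Big)\qquad\text{for all real }y.
$$

*Proof.* Divide $[-a,a]$ into consecutive intervals $I_1,\dots,I_{nq}$ of mass $1/n$, and let $y_j$ be their midpoints. Fix $y$, and let $I_{j_0}$ be an interval nearest to it. Match $y_j$ with $I_{j+1}$ when $j_0<j<nq$, and with $I_{j-1}$ when $1<j<j_0$. Each matched pair $(y_j,I)$ satisfies

$$
\log|y-y_j|-n\int_I\log|y-t|\,d\nu(t)\le0.
$$

At most three points and equally many intervals remain. Pair them arbitrarily. If $|y|\ge2a$, the displayed difference is at most $\log3$ for each such pair. If $|y|<2a$, it is at most $\log(3a)+\log(2enD)$, where $D$ bounds the density of $\nu$. Summing proves the claim. ∎

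**Remark 1.** The lower bound of Proposition 2 applies to two further classes of networks. The first consists of those whose suppliers agree within each layer. The second consists of those in which every supplier divides its order equally among the whole next layer. Averages of admissible polynomials are admissible, so in both cases $H_n$ is a product of $n$ admissible polynomials.

### 3.4 Impact of Network Structure and Forecasts on BWE

The serial obstruction comes from the factorization of $H_n$. A network can also add polynomials. We use this to carry two differently filtered copies of demand, which the next layer recombines.

**Proposition 3.** *Let $P\ge3$. There is an infinite layered network with four suppliers per layer, each carrying a quarter of the volume and dividing its order equally between two upstream suppliers, with the following properties.*

*(i) $\|H_l\|\le18\phi$ for every $l$.*

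*(ii) For every stationary demand $d$, every supplier's orders have standard deviation at most $C\phi^5\sqrt{\operatorname{var}(d)}$, where $C$ is an absolute constant.*

*(iii) If $d$ has a spectral density, as IID and stationary AR(1) demands do, then the order variances of the suppliers in layer $l$ tend to zero as $l\to\infty$.*

*Proof.* Let $G_m$ be the polynomials of Lemma 3 below. Put

$$
k=\lfloor P/2\rfloor,\qquad m_l=lk-1,\qquad c_l=lL+m_l,\qquad g_l=G_{m_l}.
$$

For a sign $\sigma=\pm1$, define

$$
Y_\sigma(s)=1+s+\sigma s^2,\qquad Z_l^\sigma=g_l\,Y_\sigma(c_l\varepsilon).
$$

Since $g_l\equiv1-m_l\varepsilon$, we have $Z_l^\sigma\equiv1+lL\varepsilon\pmod{\varepsilon^2}$.

*Structure.* Label the suppliers in each layer by pairs of signs $(\tau,\sigma)$. Demand is divided equally among layer 1. Supplier $(\tau,\sigma)$ orders equally from $(\sigma,+)$ and $(\sigma,-)$ in the next layer. Write the order of supplier $(\tau,\sigma)$ in layer $l$ as $\frac14w^lJ_l^{\tau\sigma}(w)\,d$. We choose the forecasts so that

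$$
\tfrac12\big(J_l^{+\sigma}+J_l^{-\sigma}\big)=Z_l^\sigma. \tag{5}
$$

Given (5), supplier $(\tau,\sigma)$ in layer $l+1$ receives the demand $\frac14w^lZ_l^\tau\,d$.

*Forecasts.* In layer 1, supplier $(\tau,\sigma)$ uses $f=Z_1^\sigma$. This has degree at most $2k\le P$, so it is admissible, and (5) holds.

For $l\ge2$, work in the variable $s=c_{l-1}\varepsilon$ and put

$$
T_\sigma=(g_l/g_{l-1})\,Y_\sigma(c_l\varepsilon).
$$

This polynomial has degree at most $P+2$ and is congruent to $1+s+L\varepsilon$ modulo $\varepsilon^2$. Let $E_\sigma$ be the cubic Taylor polynomial of $T_\sigma/(1+s)$ at $s=0$, and set

$$
\Delta_\sigma=\frac{T_\sigma-(1+s)E_\sigma}{s^2},\qquad f^{\tau\sigma}=E_\sigma+\tau\Delta_\sigma.
$$

Then $E_\sigma\equiv1+L\varepsilon\pmod{\varepsilon^2}$. Also, $\Delta_\sigma$ is a polynomial divisible by $s^2$, of degree at most $P$. Since $P\ge3$, the polynomial $f^{\tau\sigma}$ is admissible. Assign it to supplier $(\tau,\sigma)$.

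By induction, $J_l^{\tau\sigma}=g_{l-1}Y_\tau(s)f^{\tau\sigma}$. Its average over $\tau$ is

$$
g_{l-1}\big[(1+s)E_\sigma+s^2\Delta_\sigma\big]=g_{l-1}T_\sigma=Z_l^\sigma,
$$

which proves (5).

*Layer totals.* Put $\Lambda=1+L/k\le1+3L/P$. Since $c_l\le\Lambda(m_l+1)$, Lemma 3 gives

$$
|g_l|\,|c_l\varepsilon|^j\le(12\Lambda)^j\qquad(|w|=1,\ 0\le j\le6). \tag{6}
$$

By (5), $H_l=\frac12(Z_l^++Z_l^-)=g_l(1+c_l\varepsilon)$. Therefore

$$
\|H_l\|\le1+12\Lambda\le13+36L/P\le18\phi.
$$

*Individual suppliers.* Inequality (6) gives $\|Z_l^\sigma\|\le3(12\Lambda)^2$, which covers layer 1. For $l\ge2$, the assumption $L\ge1$ gives

$$
c_{l-1}\ge(l-1)k,\qquad m_l\le2c_{l-1},\qquad c_l\le3c_{l-1}.
$$

On the complex disc $|s|\le1$, Lemma 3 therefore yields

$$
|g_l/g_{l-1}|\le\exp\big(k|\varepsilon|+\tfrac14m_l^2|\varepsilon|^2\big)\le e^2,\qquad |T_\sigma|\le13e^2.
$$

By Cauchy's estimates, the coefficients of $E_\sigma$ in the variable $s$ are bounded by an absolute constant. By the maximum principle, $\Delta_\sigma$ is also bounded by an absolute constant on this disc.

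Now let $|w|=1$. If $|s|\le1$, these bounds and $|g_{l-1}|\le1$ give $|J_l^{\tau\sigma}|\le C$. If $|s|\ge1$, use $|Y_\tau(s)|\le3|s|^2$ and

$$
g_{l-1}s^2\Delta_\sigma=Z_l^\sigma-g_{l-1}(1+s)E_\sigma
$$

to obtain

$$
|J_l^{\tau\sigma}|\le C\,|g_{l-1}|\,|s|^5+3|Z_l^\sigma|. \tag{7}
$$

By (6), the right side is at most an absolute constant times $\Lambda^5$. Since $\Lambda\le\frac32\phi$, this proves (ii).

For fixed $w\ne1$, we have $|s|\to\infty$ as $l\to\infty$. The case $j=6$ of (6) then shows that the right side of (7) tends to zero. Dominated convergence proves (iii). ∎

**Lemma 3.** *There are numbers $\beta_1,\beta_2,\ldots>0$ such that the polynomials $G_m=\prod_{j\le m}(1-\varepsilon+\beta_j\varepsilon^2)$ satisfy, for all $m\ge0$ and $|w|=1$,*

$$
\sum_{j\le m}\beta_j\le\frac{m^2}4,\qquad |G_m(w)|\le\min\left\{1,\Big(\frac{12}{(m+1)|\varepsilon|}\Big)^6\right\}.
$$

*Proof.* Write $w=e^{i\omega}$. For $N$ a power of two and $\vartheta\in(0,\pi]$, put

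$$
V_{N,\vartheta}=\frac{\cos N\omega-\cos\vartheta}{1-\cos\vartheta}.
$$

Then $wV_{1,\vartheta}=1-\varepsilon+\beta\varepsilon^2$ with $\beta=1/(2-2\cos\vartheta)$. Moreover,

$$
V_{2N,\vartheta}=V_{N,\pi-\vartheta/2}\,V_{N,\vartheta/2},\qquad |V_{N,\pi-\vartheta/2}|\le1.
$$

Apply this identity recursively, always listing the factor with angle $\pi-\vartheta/2$ first. This expresses $V_{N,\vartheta}$ as an ordered list of $N$ factors of the form $V_{1,\vartheta'}$. By induction, every proper initial segment of the list has a product of modulus at most one.

Call the list for $V_{N,\pi/2}=\cos N\omega$ a *block of size $N$*. Its full product is also bounded by one. Comparing coefficients of $\omega^2$ shows that its values of $\beta$ sum to $N^2/2$.

In round 0, take six copies of $V_{1,\pi}=\cos^2(\omega/2)$, each with $\beta=1/4$. In round $i\ge1$, append six blocks of size $2^{i-1}$. This defines the sequence $\beta_j$, and $|G_m|\le1$ for all $m$.

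At the end of round $i$, there are $6\cdot2^i$ factors. Their product has modulus at most

$$
\big|\cos(\omega/2)\cos\omega\cdots\cos(2^{i-1}\omega)\big|^6=\left|\frac{\sin(2^i\omega)}{2^{i+1}\sin(\omega/2)}\right|^6\le\big(2^i|\varepsilon|\big)^{-6}.
$$

The same bound holds for $6\cdot2^i\le m<12\cdot2^i$, and in that range $m+1\le12\cdot2^i$. For $m\le5$, the asserted minimum equals one.

Finally, the values of $\beta$ through round $i$ sum to $4^i+\frac12$. An index $m$ in round $i\ge1$ has $m^2>9\cdot4^i$. In round 0 the partial sum is $m/4$. This proves the bound on $\sum_{j\le m}\beta_j$. ∎

**Remark 2.** By Proposition 1, part (i) is optimal up to the factor 18. By Remark 1, the same suppliers connected by complete links with equal shares have $\|H_n\|\ge e^{\gamma n}$. The structure independence found by YCG thus fails by an exponential factor once forecasts may differ within a layer.

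**Remark 3.** Several markets can be accommodated by adding a layer of retailers in front. Each retailer uses the simple moving average and orders equally from the four first-layer suppliers. All later orders then depend only on total demand, and the bounds in (i) and (ii) increase by at most a factor $\phi$.

If only the total order of the last layer matters, a smaller width suffices and the constant can be made sharp.

**Proposition 4.** *Let $P\ge3$, $n\ge2$ and $\eta>0$. Three parallel chains with equal shares can achieve $\|H_n\|\le\phi+\eta$. Two can achieve $\|H_n\|\le1+2L/(P-1)+\eta$.*

*Proof.* Let $r\in\{2,3\}$ be the number of chains, and put $D=P-3+r$. We approximate

$$
H^*=1+(L/D)(1-w^{nD}),
$$

which has norm $1+2L/D$ and is congruent to $1+nL\varepsilon$ modulo $\varepsilon^2$.

For $2\le l\le n$, put $f_l=1+L\varepsilon+l\varepsilon^D$. These polynomials are admissible and pairwise coprime. Their product $F$ is coprime to $\varepsilon$. Choose $R$ with $\deg R<\deg F$ and $\varepsilon^4R\equiv H^*\pmod F$. Then $f_1=(H^*-\varepsilon^4R)/F$ has degree at most $\max\{D,3\}$ and is admissible.

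Partial fractions give $R/F=\sum_{l\ge2}R_l/f_l$ with $\deg R_l<D$. We can therefore write

$$
R_l=\sum_{j=0}^{r-2}\varepsilon^jq_{lj},\qquad \deg q_{lj}\le P-2.
$$

Take mean-zero vectors $v^0,\dots,v^{r-2}\in\mathbb R^r$ that are orthonormal for the uniform average. For $\kappa>0$, let chain $i$ use the admissible polynomials

$$
f_1+\kappa\sum_jv_i^j\varepsilon^{2+j}\quad\text{in layer }1,\qquad f_l+\kappa^{-1}\varepsilon^2\sum_jv_i^jq_{lj}\quad\text{in layer }l\ge2.
$$

Multiply along each chain and average over $i$. The terms of order $\kappa$ cancel, leaving

$$
H_n=f_1F+\varepsilon^4F\sum_{l\ge2}R_l/f_l+O(\kappa^{-1})=H^*+O(\kappa^{-1}).
$$

Take $\kappa$ large. ∎

Proposition 4 relies on cancellation between very large individual orders, which Proposition 3 avoids. The next result shows that both constructions need $P\ge3$ and unbounded weights.

**Proposition 5.** *The following hold for every layered network, of any width.*

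*(i) If $P\le2$, then $\|H_n\|\ge e^{\gamma'n}$, where*

$$
\gamma'=\sup_{t>0}\big[\operatorname{arsinh}((2+2L)t)-2\operatorname{arsinh}t\big]>0.
$$

*(ii) If $\sum_j|\alpha_{ij}|\le B$ for every supplier, then $\|H_n\|\ge\big(1+L/(4BP)\big)^n$.*

*Proof.* (i) Every supplier has $f_i=1+L\varepsilon+b_i\varepsilon^2$. Hence $H_n$ is a homogeneous form of degree $n$ in $1+L\varepsilon$ and $\varepsilon^2$, in which $(1+L\varepsilon)^n$ has coefficient one. It factors as

$$
H_n=\prod_{j=1}^n(1+L\varepsilon+b_j'\varepsilon^2)
$$

with complex $b_j'$. Apply (4) with $P=2$ to each factor, sum, and take the supremum over $t$. The bracket defining $\gamma'$ has slope $2L$ at zero, so $\gamma'>0$.

(ii) Evaluate at the real point $w=1-\varepsilon$ with $\varepsilon=1/(2BP)$. There

$$
\Big|\sum_j\alpha_{ij}w^{j-1}-1\Big|\le BP\varepsilon=\tfrac12,
$$

so $f_i(w)\ge1+L/(4BP)$ for every supplier. The shares are nonnegative, so $H_n(w)\ge(1+L/(4BP))^n$. The maximum principle completes the proof. ∎

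**Remark 4.** Fix $L$, $P$ and a width limit $W$. By Propositions 1, 2, 4 and 5, the infimum of $\|H_n\|$ grows exponentially in $n$ if $W=1$ or $P\le2$, and is bounded otherwise. For $W\ge3$ and $P\ge3$, it equals $\phi$ at every depth.

## 4. Numerical Examples

The table evaluates the closed-form bounds; no simulation is involved. The last two parameter pairs appear in the experiments of YCG. The final column gives a depth from which every serial chain has a larger worst-case cumulative BWE than the network of Proposition 3.

| $(L,P)$ | Best rate with a common forecast, $\phi$ | Best serial rate, $e^\gamma$ | Network bound at all depths, $18\phi$ | Depth |
|---|---|---|---|---|
| $(1,3)$ | 1.67 | 1.36 | 30 | 12 |
| $(4,4)$ | 3.00 | 2.36 | 54 | 5 |
| $(4,19)$ | 1.42 | 1.19 | 25.6 | 19 |

For fixed $L$ and $P\to\infty$, expanding (2) at $t_*$ gives

$$
\gamma\sim\tfrac83(L/P)^{3/2},\qquad\text{whereas}\qquad\log\phi\sim2L/P.
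$$

With long windows, layer-specific forecasts therefore reduce the order of the growth exponent even in a chain.

## 5. Conclusions

We have determined how far unbiased linear forecasts with a fixed window can reduce the BWE of layered order-up-to networks. The optimal rate per layer is $\phi$ when all suppliers share a forecast, and $e^\gamma>1$ in a serial chain with layer-specific forecasts. For $P\ge3$, a network of width four keeps the BWE bounded at every layer and every supplier.

These results describe the limits of the model rather than policies ready for use. The network constructions require large signed weights and exact cancellation. We have not analyzed inventory costs or disturbances that enter inside the network. Two questions remain open. One is whether width two or three suffices to keep every individual supplier's order variance bounded. The other is the optimal growth rate under a given bound on the weights.
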